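# On the Width Needed by ReLU Networks with a Softmax Output Layer for Polygonal Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

A network with one hidden ReLU layer and a softmax output layer can approximate any indicator function in $L^1$. We ask how fast its width must grow as the error $\epsilon$ tends to zero, when the classes are polygons in the plane. We prove that width $O(\sqrt{\log(1/\epsilon)})$ always suffices. If no four of the boundary lines are concurrent, width $O(\log\log(1/\epsilon))$ suffices, so the error decays doubly exponentially in the width. This second bound is optimal, even with unrestricted weights. In particular, some polygonal classes cannot be approximated arbitrarily well at any fixed width.

## 1 Introduction

Classification networks usually end in a softmax layer. Asadi and Jiang [1] extended Cybenko's theorem [2] to this setting: one sufficiently wide ReLU layer, followed by softmax, approximates any labeling of the unit cube in $L^1$. Their proof approximates a large multiple of the labels and then applies softmax. It gives no bound on the width.

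This route asks more of the hidden layer than is necessary. Scaling the logits is free, so only their order matters. Moreover, the decision regions of a ReLU network are already polyhedral. This suggests a question: *if the classes are polygons, does the width have to grow at all as $\epsilon\to0$, and if so, how fast?*

We prove the following for polygonal classes in the unit square:

i) Width $O(\sqrt{\log(1/\epsilon)})$ always suffices.

ii) Width $O(\log\log(1/\epsilon))$ suffices if no four boundary lines are concurrent.

iii) A fixed width suffices if each class occupies at most two angular sectors around each vertex.

iv) The bound in ii) is attained by a two-class problem whose edges have only three directions.

The main tool is a localization theorem. One hidden layer can be correct everywhere outside tiny discs around the vertices, while being either correct or exactly zero inside them.

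## 2 Related Works

Exact classification of polyhedral regions by one hidden layer of threshold units was studied by Gibson and Cowan [3] and by Brightwell, Kenyon and Paugam-Moisy [4], who found local and non-local obstructions. For ReLU, Liu and Yang [5] give a three-dimensional example that one hidden layer cannot separate. They use the fact that a bias-free network is an even function plus a linear one, which also underlies our lower bound. These obstructions concern exact separation and give no approximation rates.

The earlier width bounds that we know for general polygonal classes and one hidden layer are polynomial in $1/\epsilon$. They follow by smoothing the labels and applying a theorem such as Barron's [6]. Kumar [7] studies the weight norm needed for boxes at infinite width. The rates in [8, 9] are for deeper networks. With two hidden layers our question disappears, because every continuous piecewise affine function on the plane is then represented exactly [10].

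We borrow several ideas. The gated units below are known limits of pairs of ReLU units [11], and we combine them like a decision list [12]. Alternating sums over a cube are the switching components of discrete tomography [13]. Lemma 2 uses Fréchet's characterization of polynomials by differences [14]. The functionals in Lemma 3 are of the kind that occurs in Kergin interpolation [15].

## 3 Notations

Let $I_2=[0,1]^2$. A *network* with $n$ units is a function
$$g(x)=\sum_{j=1}^n\alpha_j\,\mathrm{ReLU}(w_j\cdot x+b_j).$$
It is scalar unless it feeds a softmax layer, in which case $\alpha_j\in\mathbb R^m$. As in [1], an *indicator function* $f=[f_1\cdots f_m]$ has components in $\{0,1\}$ that sum to one. It is *polygonal* if it is constant on each cell of a finite arrangement of lines. Let $W(f,\epsilon)$ be the least $n$ for which some network satisfies
$$\sum_{i=1}^m\Vert\mathrm{softmax}(g)_i-f_i\Vert_1<\epsilon .$$
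Constants $c,C$ and implied constants may depend on $f$.

We write the lines as $\{\ell_k=0\}$, $1\le k\le r$, with $\ell_k$ affine. We discard lines that miss the interior of $I_2$ and add the four sides. Let $\mathcal L$ be the part of their union in $I_2$, and let $V$ be the set of their intersection points in $I_2$, called *vertices*. A *$\rho$-disc* is a disc of radius $\rho$ centered at a vertex.

We treat one class at a time and put $F=2f_i-1$, with $F=1$ outside $I_2$. A component of $\mathcal L\setminus V$ is an *edge* if $F$ differs on its two sides. Otherwise it is a *seam*, and we extend $F$ to it by continuity. Let $\Gamma$ be the union of $V$ and the edges, and let $D(x)=\mathrm{dist}(x,\Gamma)$. A function $G$ is *correct* where $FG>0$ and *safe* where $FG\ge0$.

A *gated unit* is a function $a(x)\mathbf 1\{h(x)>0\}$ with $a,h$ affine and $h\not\equiv0$. A ReLU unit is a special case. A *list* is a finite sequence of *layers*, each a sum of gated units. Its value at $x$ is the value of its first layer that is nonzero at $x$, or zero if there is none.

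## 4 Main Results

We first reduce the problem to the construction of lists.

**Lemma 1 (Lists and Softmax).** *Suppose that for each class there is a list with at most $n$ gated units that is correct outside a set of measure at most $\epsilon/(4m)$. Then $W(f,\epsilon)\le2mn$.*

**Proof:** At each point, $\sum_j\eta^jG_j$ has the sign of the list $(G_j)$ for all small $\eta>0$. At each point with $h\neq0$,
$$\tau^{-1}\big(\mathrm{ReLU}(h+\tau a)-\mathrm{ReLU}(h)\big)=a\mathbf 1\{h>0\}$$
for all small $\tau>0$. Hence each class has a network $g_i$ with $2n$ units that is correct outside a set of measure less than $\epsilon/(3m)$. Outside the union of these sets, only the true class has a positive logit. By dominated convergence, the error of $\mathrm{softmax}(Tg)$ has limit at most $2\epsilon/3$ as $T\to\infty$. ∎

A safe continuous function must vanish exactly on every edge. The next lemma provides this exactness.

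**Lemma 2 (Interpolation on the Lines).** *Every continuous piecewise linear function $h$ on $\mathcal L$ that vanishes near $V$ is the restriction of a network that vanishes near $V$.*

**Proof:** By linearity, assume that $h$ is supported in one edge or seam, lying in $I=\{\ell_1=0\}\cap I_2$. Let $E$ be the two-dimensional space of affine functions on $I$. Let $E^\circ$ consist of those that are nonzero at every point of $V\cap I$, and let $\mathcal C\subset E^\circ$ consist of those with no zero in $I$.

Let $a_1,\dots,a_q$ represent the restrictions of $\ell_2,\dots,\ell_r$ up to scalar multiples. Both ends of $I$ are vertices, so $q\ge2$. For functions on $E$, write $\Delta_b\psi(u)=\psi(u+b)-\psi(u)$. Let $\mathcal M$ be the span of the functions
$$\Delta_{b_1}\cdots\Delta_{b_{qr}}\mathrm{ReLU}(u),$$
where $r$ of the steps are multiples of each $a_k$, and all corners $u+\sum_{j\in T}b_j$ lie in $E^\circ$.

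It suffices to show that $h\in\mathcal M$. Indeed, extend $u$ and the steps affinely to the plane so that, for every $j\ge2$, some step becomes a multiple of $\ell_j$. The resulting network vanishes on all the other lines. After adding a generic multiple of $\ell_1$ to $u$, it is affine near every vertex. The combination representing $h$ is then affine near each vertex and vanishes there along two lines, so it vanishes near $V$.

Let $\nu$ be a linear functional on the piecewise linear functions on $I$ that annihilates $\mathcal M$. Put $\psi(u)=\nu(\mathrm{ReLU}(u))$. This function is positively homogeneous, and it is locally linear on $\mathcal C$. We show that it is linear near any $u_0\in E^\circ$.

For nonempty $Y\subseteq\{1,\dots,q\}$, let $P(Y)$ be the following statement. There is an $n$ such that, near $u_0$, $\psi$ is annihilated by every product consisting of $n$ arbitrary small differences and $r$ small differences along each $a_k$ with $k\notin Y$.

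First let $Y=\{k\}$. The line $u_0+\mathbb Ra_k$ meets the open set $\mathcal C$. If $a_k$ has a zero $z\in I$, then $z\in V$ and the line contains the nonzero constant $u_0(z)$. Otherwise its distant points lie in $\mathcal C$. Only finitely many of its points lie outside $E^\circ$. We can therefore choose a finite progression $u_0+isa_k$, $i=0,1,\dots$, in $E^\circ$ whose last $r$ terms lie in $\mathcal C$.

Let $\Delta$ be a product of $r$ small differences along each of the other directions. For $u$ near $u_0$, the sequence $\Delta\psi(u+isa_k)$ has zero $r$-th differences and ends with $r$ zeros. It is therefore zero, which proves $P(\{k\})$.

Next let $k\neq k'$ lie in $Y$. Every small step is a sum of small steps along $a_k$ and $a_{k'}$. A product of $2r$ small differences is thus a sum of small translates of products, each containing $r$ differences along one of these two directions. So $P(Y\setminus\{k\})$ and $P(Y\setminus\{k'\})$ imply $P(Y)$. By induction, all small differences of some fixed order annihilate $\psi$ near $u_0$.

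Take $u_1,u_2$ near $u_0$. Consider $\psi(\alpha u_1+\beta u_2)$ for rational $(\alpha,\beta)$ near the segment from $(1,0)$ to $(0,1)$. Newton interpolation on rational grids shows that this function agrees with one polynomial, and homogeneity forces that polynomial to be linear. Hence
$$2\psi\big((u_1+u_2)/2\big)=\psi(u_1)+\psi(u_2).$$
Now fix independent $u_1,u_2$ with midpoint $u_0$, and apply this identity to $2\alpha u_1$ and $2\beta u_2$ for real $\alpha,\beta$ near $1/2$. By homogeneity, $\psi$ is linear near $u_0$.

Finally, in a coordinate $t$ on $I$, write $h=\sum_ic_i\mathrm{ReLU}(t-p_i)$. The $p_i$ lie in one component of $I\setminus V$, and $\sum c_i=\sum c_ip_i=0$. The function $p\mapsto\psi(t-p)$ is affine on that component, so $\nu(h)=0$. Since $\nu$ was arbitrary, $h\in\mathcal M$. ∎

**Corollary 1.** *There is a dense open set of "regular" points in $\mathcal L\setminus V$ such that every finite set of regular points has a neighborhood $U$ with the following property. Consider a family of functions as in Lemma 2, with all kinks in $U$ or in a fixed finite set, and with uniformly bounded total variation of slope. Their interpolating networks can be chosen to have $O(1+\#\text{kinks})$ units, to have uniformly bounded Lipschitz constants, and to vanish on a common neighborhood of $V$.*

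**Proof:** Fix a closed interval inside an edge or seam. Let $h_p$ be the hat function with that support and with peak $1$ at $p$. Let $Z_n$ be the set of $p$ for which $h_p$ has an interpolant with at most $n$ units and parameters bounded by $n$, vanishing within distance $1/n$ of $V$.

By compactness each $Z_n$ is relatively closed, and by Lemma 2 these sets cover the open interval. Call a point regular if it is interior to some $Z_n$ for some interval. Baire's theorem shows that regular points are dense.

Take $U$ inside finitely many such sets $Z_n$. Remove the kinks in $U$ by subtracting hats, whose coefficients have bounded absolute sum. The remainder lies in a bounded subset of a fixed finite-dimensional space. Apply Lemma 2 to a basis of that space. ∎

We also need approximants whose errors vanish to high order at the vertices.

**Lemma 3 (Flat Approximation).** *Let $X$ be a finite subset of a closed ball $B\subset\mathbb R^p$, let $N\ge1$ be an integer, and put*
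$$\Vert H\Vert=\max_{v\in X}\ \operatorname*{ess\,sup}_{x\in B}\frac{|\nabla H(x)-\nabla H(v)|}{|x-v|^N}.$$
*Every smooth $\Phi$ that vanishes near $X$ is a limit, in this seminorm, of networks whose kink hyperplanes miss $X$.*

**Proof:** Let $\mathcal E$ be the space of smooth functions whose derivatives of orders $2,\dots,N+1$ vanish on $X$. Call a ridge function $\varphi(\theta\cdot x)$ *flat* if $\varphi^{(k)}(\theta\cdot v)=0$ for $2\le k\le N+1$ and $v\in X$.

A flat ridge function is a limit of the required networks. Replace $\varphi'$ by a step function that equals $\varphi'(\theta\cdot v)$ within distance $\delta$ of each $\theta\cdot v$, and has error at most $\delta^{N+1}$ elsewhere. The error in the seminorm is $O(\delta)$.

By the Hahn–Banach theorem, it remains to show that $\nu(\Phi)=0$ whenever $\nu$ is a bounded functional on $\mathcal E$ that annihilates flat ridge functions. Extend $\nu$ to all smooth functions by first subtracting a polynomial, chosen linearly, with the same derivatives of orders $2,\dots,N+1$ on $X$. This makes $\nu$ a compactly supported distribution.

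If the numbers $\theta\cdot v$ are distinct, linear algebra gives unique coefficients with
$$\nu\big(\varphi(\theta\cdot x)\big)=\sum_{v\in X}\sum_{k=2}^{N+1}P_{v,k}(\theta)\,\varphi^{(k)}(\theta\cdot v).\tag{1}$$
By uniqueness, $P_{v,k}$ is homogeneous of degree $k$. Testing on monomials gives a confluent Vandermonde system. Hence $P_{v,k}$ is rational, and its denominator is a product of forms $\theta\cdot(v-v')$. If every $P_{v,k}$ is a polynomial, taking $\varphi(t)=e^{it}$ shows that $\nu$ is supported on $X$, and we are done.

Otherwise, choose a real $\eta$ at which some $P_{v,k}$, in lowest terms, has zero denominator and nonzero numerator. Choose $\omega$ with the numbers $\omega\cdot v$ distinct. The Laurent expansions $P_{v,k}(\eta+s\omega)=\sum_l p_{v,k,l}s^l$ then contain a nonzero term with $l<0$. For fixed real $s\neq0$ and $\lambda\to\infty$, (1) and homogeneity give
$$\nu\big(e^{i(\lambda\eta+s\omega)\cdot x}\big)=\sum_{j\ge2}\lambda^j\sum_{y\in\eta\cdot X}e^{i\lambda y}R_{j,y}(s)+O(\lambda),\tag{2}$$
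where the sum is finite and
$$R_{j,y}(s)=\sum_{v:\ \eta\cdot v=y}e^{is\omega\cdot v}\sum_ki^kp_{v,k,k-j}\,s^{k-j}.$$

Let $q_s$ be the Hermite interpolant of $t\mapsto e^{ist}$ at the points $\omega\cdot X$, matching derivatives through order $N+1$. The function
$$\big(e^{is\omega\cdot x}-q_s(\omega\cdot x)\big)e^{i\lambda\eta\cdot x}$$
lies in $\mathcal E$ and has seminorm $O(\lambda)$. So, up to $O(\lambda)$ at each $s$, the left side of (2) belongs to the finite-dimensional space
$$\mathcal P=\mathrm{span}\{s^le^{is\omega\cdot v}:0\le l\le N+1,\ v\in X\}.$$

Apply to (2) any finite combination of point evaluations at nonzero $s$ that annihilates $\mathcal P$. A nonzero trigonometric polynomial in $\lambda$ does not tend to zero, so this combination annihilates every $R_{j,y}$ with $j\ge2$. All these functions therefore lie in $\mathcal P$. But one of them, with $j=k-l\ge3$, contains a negative power of $s$. This contradicts the linear independence of distinct exponentials over the rational functions. ∎

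**Corollary 2.** *Let $G_0=\Psi\prod_k\ell_k$, where $\Psi$ is smooth and vanishes near $V$. For all $N\ge1$ and $\eta>0$ there is a network $G_1$, vanishing near $V$, such that*
$$|G_1-G_0|\le\eta\,\mathrm{dist}(x,V)^N D(x)\quad\text{on }I_2.$$

**Proof:** For $T\subseteq\{1,\dots,r\}$, define $A_T(x)=(x,y)\in\mathbb R^{2+r}$ by $y_k=0$ for $k\in T$ and $y_k=\ell_k(x)$ otherwise. Apply Lemma 3 to $\Phi(x,y)=\Psi(x)\prod_ky_k$, with $X=\bigcup_TA_T(V)$ and a ball containing every $A_T(I_2)$. If $H$ is the approximant, put
$$G_1=\sum_T(-1)^{|T|}H\circ A_T .$$
The same sum applied to $\Phi$ equals $G_0$.

On each line the terms cancel in pairs. Also $G_1$ is affine near each vertex, and hence zero there. No kink hyperplane contains a plane $A_T(\mathbb R^2)$. Therefore $|\nabla(G_1-G_0)|\le C\Vert H-\Phi\Vert\,\mathrm{dist}(x,V)^N$ almost everywhere. Integrate from the nearest point of $\mathcal L$, which is at distance at most $D(x)\le\mathrm{dist}(x,V)$. ∎

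We can now confine the problem to the vertices.

**Theorem 1 (Localization).** *For $0<\rho<1/2$ there is a network with $O(\log(1/\rho))$ units that is safe on $I_2\setminus\Gamma$, and correct there outside the $\rho$-discs.*

**Proof:** *Step 1: a network for one vertex.* Put the origin at $v\in V$, and extend the labels near $v$ along rays. Choose $\omega$ perpendicular to no edge at $v$. Let $S$ index the lines that carry an edge from $v$ into $\{\omega\cdot x>0\}$. For small $\tau>0$, put
$$u(x)=\omega\cdot x+\tau\sum_{k\in S}|\ell_k(x)|.$$
The sector $\{u>0\}$ contains no other edge ray and none of the rays opposite to these edges. On it, $F=\varsigma\prod_{k\in S}\mathrm{sign}\,\ell_k$ for a fixed sign $\varsigma$. For $b>0$, define
$$A_b=\varsigma\sum_{s\in\{\pm1\}^S}\Big(\prod_ks_k\Big)\mathrm{ReLU}\Big(\omega\cdot x+\tau\sum_ks_k\ell_k-b\Big).$$
This function vanishes on all edge rays and on $\{u\le b\}$. On $\{u>0\}$ we have $|A_b|\le C\mu$, where $\mu=\min(u,\tau\min_S|\ell_k|)$. A minimum over the empty set is $+\infty$.

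The second smallest $|\ell_k|$, if there is one, is at least $cu$. So if $\gamma<1$ is close enough to $1$ and $b<u\le b/\gamma^2$, only the two largest terms can be active. In that range
$$FA_b=\min\big(u-b,\ 2\tau\min_S|\ell_k|\big).$$

Put $b_j=b_0\gamma^j$ and consider $\sum_{j=0}^J\Lambda^{-j}A_{b_j}$, with $\Lambda$ large. Suppose $b_j<u\le b_{j-1}$. Terms before the $j$-th vanish, and the $j$-th is safe. If $j<J$, then $FA_{b_{j+1}}\ge(1-\gamma)\mu$, and this term dominates all later ones.

Add these sums for four vectors $\omega$ close to the four coordinate directions, and call the result $Q_{v,J}$. At each $x$, one of the four satisfies $\omega\cdot x\ge|x|/2$, and then $\mu\ge cD(x)$. Choose $N\ge\log\Lambda/\log(1/\gamma)$. On a fixed disc about $v$, the network $Q_{v,J}$ is safe, vanishes on the edges, and satisfies
$$FQ_{v,J}\ge c|x-v|^ND(x)\qquad\text{when }|x-v|\ge C\gamma^J.\tag{3}$$

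Its kink lines have finitely many directions. Choose the vectors $\omega$ generically, so that the lines through $v$ in these directions meet $\mathcal L\setminus\{v\}$ only at regular points. Let $U$ be the neighborhood of all these points given by Corollary 1. For small $b_0$, the kink lines stay a fixed distance from the other vertices, and they meet $\mathcal L$ only in $U$ or on lines through $v$.

*Step 2: exact values on the lines.* Near a vertex $v'$, the sum $\sum_{v\ne v'}Q_{v,J}$ is affine, with coefficients bounded independently of $J$. We remove these affine terms from $\sum_vQ_{v,J}$ by subtracting $\varphi_1(h_1)+\varphi_2(h_2)$. Here $h_1,h_2$ are independent linear forms, each injective on $V$, and $\varphi_1,\varphi_2$ are piecewise linear with fixed knots. The result $Q_J$ equals $Q_{v,J}$ on the $r_1$-disc about each $v$, for some small fixed $r_1$.

On $\mathcal L$, keep the values of $Q_J$ in the $r_1$-discs, and interpolate linearly along the rest of each edge and seam. The change has $O(J)$ kinks, all in $U$ or in a fixed finite set. Its slope has bounded total variation because $\sum\Lambda^{-j}<\infty$.

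Corollary 1 realizes this change by a network. For all large $J$ we obtain networks $H_J$, with $O(J)$ units and uniformly bounded Lipschitz constants, such that for some fixed $r_2<r_1$:

- $H_J=Q_{v,J}$ on the $r_2$-disc about each $v$;
- $H_J=0$ on $\Gamma$, and so $|H_J|\le CD$;
- $FH_J\ge c$ on the seams outside the $(r_2/2)$-discs, by (3).

*Step 3: the interiors of the cells.* Let $Z$ be the union of the seams, the closed $(r_2/2)$-discs, and the parts of the lines outside $I_2$. The function $F\,\mathrm{sign}\prod_k\ell_k$ extends across the edges to a locally constant function off $Z$. Multiply it by a smooth function that is positive off $Z$ and vanishes to infinite order on $Z$. Call the product $\Psi$.

The function $G_0=\Psi\prod_k\ell_k$ is safe. Outside the $r_2$-discs and away from the seams, $FG_0\ge cD$. Outside these discs and near the seams, $FH_J\ge c/2$. After multiplying $\Psi$ by a large constant independent of $J$, we therefore have
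$$F(H_J+G_0)\ge cD\quad\text{outside the }r_2\text{-discs}.\tag{4}$$

Take $G_1$ from Corollary 2, with $\eta$ small compared with the constants in (3) and (4). It does not depend on $J$, and it vanishes on the $\delta$-discs for some $\delta>0$. If $C\gamma^J<\min(\delta,\rho)$, then $H_J+G_1$ has the required properties. We may take $J=O(\log(1/\rho))$. ∎

The discs cannot be treated independently, because a line running along an edge passes through other vertices. Their interaction determines the rate.

**Theorem 2 (Width for Polygonal Classes).** *Let $f$ be a polygonal indicator function. As $\epsilon\to0$:*

1. *$W(f,\epsilon)=O(\sqrt{\log(1/\epsilon)})$.*
2. *If no four lines meet at an interior point of $I_2$, then $W(f,\epsilon)=O(\log\log(1/\epsilon))$.*
3. *If each class occupies at most two maximal angular sectors around each interior vertex, then $W(f,\epsilon)=O(1)$.*

**Proof:** We construct a list for each class and apply Lemma 1. The first layer is always the network of Theorem 1, so later layers matter only on the $\rho$-discs.

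We use the following device throughout. If a function is affine on every disc except the one about $v$, then $O(1)$ further gated units make it zero on those discs without changing it on the disc about $v$. To do this, enclose the discs in disjoint parallel strips and subtract an affine function on each strip. We call this *isolating* the function at $v$.

*A layer of sectors.* Put the origin at $v$ and extend the local labels along rays. At a boundary vertex, redefine them outside $I_2$ so that $F(-x)=F(x)$. For a sector $\Sigma$ of angle less than $\pi$, let $\kappa=\mathbf 1_\Sigma-\mathbf 1_{-\Sigma}$. This is a difference of two half-plane indicators, so an affine multiple of $\kappa$ costs two gated units.

For each line joining $v$ to another vertex, take orthonormal coordinates $t$ along it and $y$ across it. Call $\{|y|<\theta|t|\}$ a *thin cone*. If $K$ is a large constant and $K\rho\le\theta\ll1$, the lines bounding these cones miss all other $\rho$-discs.

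These lines divide the plane into pairs of opposite sectors. If $F$ is constant on each sector of a pair, then $\pm\kappa$, or $\kappa$ times a linear form, is correct on that pair. If $F=\pm\mathrm{sign}(ty)$ on a thin cone, then $\pm y\kappa$ is correct there. Sum these functions and isolate the sum at $v$.

This *sector layer* is correct almost everywhere on the disc, except on thin cones of two types, where it is zero. With suitable orientations, they are:

- type A: $F=\mathrm{sign}\,y$ on both halves;
- type B: $F=\mathrm{sign}\,y$ for $t>0$, and $F$ is a constant $\varsigma$ for $t<0$.

*Proof of 3.* Call $v$ *tame* if the set $O=\{x:F(x)=1,\ F(-x)=-1\}$ lies in a half-plane $\{a\ge0\}$, with $a\neq0$ linear. If $v$ is not tame, three points of $O$ surround the origin. The label then alternates over these points and their opposites, so the class occupies at least three sectors. Thus, under the hypothesis of 3, every vertex is tame.

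At a tame vertex, fix a small $\theta$, and then a small $\rho$. After the sector layer, use
$$a+\sum_{\text{type B}}\kappa\cdot(y-a),$$
isolated at $v$, where each $\kappa$ equals $1$ on the half $t>0$ of its cone.

On a type A cone, $a$ must be a positive multiple of $y$, so this layer is correct. On a type B cone it equals $y$ for $t>0$ and $2a-y$ for $t<0$. Tameness gives $\varsigma a\ge0$ on the negative $t$-axis. If the inequality is strict, the layer is correct for small $\theta$. Equality can occur for only one cone, and then we can scale $a$ so that $a=y/2$. The layer is then zero on that half-cone, and a final constant layer $\varsigma$, isolated at $v$, settles it. Each tame vertex thus costs $O(1)$ units.

*Proof of 2.* Use Theorem 1 with a small fixed radius $\rho_0$, and settle the tame vertices as above. At any other vertex the label changes at least six times across at most three lines. Renumbering and scaling the lines, we may write
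$$F=\pm\mathrm{sign}(\ell_1\ell_2\ell_3),\qquad \ell_1+\ell_2+\ell_3=0,\qquad|\ell_i(x)|\le|x|.$$
We show that $O(1)$ units reduce the radius of the undecided discs from $\rho$ to $C\rho^2$.

Choose generic $a_1,a_2,a_3\in(0,1)$. For $s\in\{\pm1\}^3$, put $h_s=\sum_is_i(1+\theta a_i)\ell_i$. For every other vertex $v'$ and all small $\theta$, we have $|h_s(v')|\ge c\theta$. Take $\theta=K\rho$ with $K$ large, put $b=\theta\rho$, and define
$$A=\sum_ss_1s_2s_3\,\mathrm{ReLU}(h_s-b).$$
Its kink lines miss the other $\rho$-discs, so it can be isolated at $v$.

Let $|x|<\rho$ with $x$ off the three lines. Number them so that $|\ell_3|=|\ell_1|+|\ell_2|$, and put $y_i=(1+\theta a_i)|\ell_i|$. Then $|y_1+y_2-y_3|<b$. The trapezoid
$$T(z)=\sum_{s_1,s_2}s_1s_2\,\mathrm{ReLU}(z+s_1y_1+s_2y_2)$$
is positive for $|z|<y_1+y_2$ and zero elsewhere. Hence
$$\mathrm{sign}(\ell_1\ell_2\ell_3)\,A=T(y_3-b)-T(-y_3-b)=T(y_3-b)\ge0 .$$
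The inequality is strict when $y_1+y_2+y_3>b$, and so when $|x|\ge C\rho^2$.

Summing the isolated functions $\pm A$ over the remaining vertices gives the required layer. Iterate with $\rho_{j+1}=C\rho_j^2$, so that $C\rho_j=(C\rho_0)^{2^j}$. After $O(\log\log(1/\epsilon))$ layers, the undecided area is below $\epsilon/(4m)$.

*Proof of 1.* Let $M$ be a large constant, and put
$$\lambda=e^{-\sqrt{\log(1/\epsilon)}},\qquad\rho=\lambda^M,\qquad\theta=K\rho,\qquad\lg z=\frac{\log z}{\log\lambda}.$$
After Theorem 1 and the sector layers, only cones of types A and B remain. Discard the points within distance $c\epsilon$ of a line through two vertices. All sums below run over $0\le k\le\lceil\lg(c\epsilon)\rceil$, and all $O(1)$ terms are independent of $M$ and $\epsilon$.

Fix a remaining cone at $v$. For a large constant $K_1$, put
$$U_v=\sum_k\mathbf 1\{|y-K_1\lambda^kt|<\lambda^k\}.$$
On the disc about $v$, this equals $\lg|y|+O(1)$. On another disc along the same line, the $k$-th term is nonzero only if $\lambda^k\le|y|\le C\lambda^k$. On discs off that line, $|y|\ge c$. So $U_v=O(1)$ on all other discs.

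Let $U'$ be the same sum for a fixed line through $v$ that meets no other vertex. It equals $\lg|x|+O(1)$ on the thin cones at $v$, and is $O(1)$ on the other discs.

Next, on all discs,
$$\sum_k\mathrm{sign}(t)\mathbf 1\{|y|<\lambda^k|t|\}=\mathrm{sign}(t)\lg(|y|/|x|)+O(1).$$
Subtract $\pm U_{v'}$ for each other vertex $v'$ on the line, so that the result $X$ is $O(1)$ on all other discs. Put $Y=U_v-U'-X$. On the half $t<0$ of our cone,
$$Y=2\lg(|y|/|x|)+O(1)\ge2M-O(1).$$
On its other half, and on every other cone, $Y=O(1)$.

Finally, each function $\mathrm{sign}(y)\mathbf 1\{|y|>|z|\}$ with $z$ affine costs two gated units, since it equals $\mathbf 1\{y>z\}-\mathbf 1\{-y>z\}$ almost everywhere. The sum
$$\mathrm{sign}(y)\sum_k\Big(\mathbf 1\{|y|>\lambda^k|2\rho+t|\}-\mathbf 1\{|y|>\lambda^k\}\Big)$$
equals $M\,\mathrm{sign}\,y+O(1)$ on the disc about $v$, where $\rho\le2\rho+t\le3\rho$. On the other discs, only $O(1)$ terms are nonzero. Subtract the function $M\,\mathrm{sign}(y)\mathbf 1\{|y|>\theta|t|\}$, isolated at $v$. The result $S$ is $M\,\mathrm{sign}\,y+O(1)$ on our cone and $O(1)$ on all other cones.

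As the last layer, sum $S$ over the type A cones and $S+\varsigma Y$ over the type B cones. Its product with $F$ is at least $M-O(1)$ at almost every remaining point. It is therefore correct once $M$ is large enough. The total number of units is
$$O\big(\log(1/\rho)+\lg(c\epsilon)\big)=O\big(\sqrt{\log(1/\epsilon)}\big).$$
∎

The repeated squaring in part 2 cannot be improved.

**Theorem 3 (Optimality of the Double Logarithm).** *There is a two-class polygonal indicator function $f$, defined by lines in three directions, with $W(f,\epsilon)=\Theta(\log\log(1/\epsilon))$.*

**Proof:** Take unit vectors with $n_1+n_2+n_3=0$, and unit vectors $e_i\perp n_i$. Define nonzero coefficients $c_v$ on a nonempty finite set $V_0$ by the convolution
$$\sum_{v\in V_0}c_v\delta_v=\delta_{(1/2,1/2)}*\mu_1*\mu_2*\mu_3,\qquad\mu_i=\delta_{-e_i/10}-2\delta_0+\delta_{e_i/10}.$$
For every affine $z$ and every line $\ell$ parallel to some $e_i$,
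$$\sum_{v\in V_0\cap\ell}c_vz(v)=0.\tag{5}$$
On small disjoint hexagons $\{\max_i|n_i\cdot(x-v)|<r_0\}$, put
$$F(x)=-\mathrm{sign}\Big(c_v\prod_in_i\cdot(x-v)\Big).$$
Put $F=1$ elsewhere. The upper bound follows from Theorem 2.

For the lower bound, suppose that a network with $n$ units has error less than $\epsilon$, and let $g$ be the difference of its two logits. Wherever $Fg\le0$, the pointwise error is at least $1$. So this set has measure less than $\epsilon$.

Let $t=t_j=2^{-8^j}$, with $j$ at least a large constant $j_0$. For $\rho\in[t,2t]$ and $h\in[t^2,2t^2]$, define
$$\Lambda(g)=\sum_{v\in V_0}c_v\sum_{i=1}^3\ \sum_{\tau,\sigma=\pm1}\sigma\,g(v+\tau\rho e_i+\sigma hn_i).$$
The label of each test point is $\sigma\,\mathrm{sign}\,c_v$. Each test point is an isometric image of $(\rho,h)$, which ranges over a rectangle of area $t^3$. If $t_j^3>12|V_0|\epsilon$, we can therefore choose $(\rho,h)$ so that $g$ is correct at all test points. This gives a functional $\Lambda_j$ with $\Lambda_j(g)>0$, for at least $c\log\log(1/\epsilon)$ values of $j$.

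Consider one unit $\mathrm{ReLU}(z)$, with $z=w\cdot x+b$. Constants are annihilated, so assume $|w|=1$. The intervals $[t_j^3,t_j^{1/2}]$ are disjoint. Thus, for all but $|V_0|+3$ values of $j$, each of the numbers $|z(v)|$ and $|w\cdot e_i|$ is either *large* (above $t^{1/2}$) or *tiny* (below $t^3$). We claim that $\Lambda_j$ then annihilates the unit.

If $|z(v)|$ is large, the unit is affine on all test points near $v$. Their contribution is zero because $\sum_in_i=0$.

If $|z(v)|$ is tiny, there are two cases for the inner sum over $\tau,\sigma$:

- When $|w\cdot e_i|$ is large, the unit is active for exactly one value of $\tau$, and the sum is $2h\,w\cdot n_i$.
- When $|w\cdot e_i|$ is tiny, it is active for exactly one value of $\sigma$, and the sum is $2h\,w\cdot n_i+2\,\mathrm{sign}(w\cdot n_i)z(v)$.

The terms $2h\,w\cdot n_i$ again add to zero. What remains, for each $i$ with $|w\cdot e_i|$ tiny, is a multiple of $\sum c_vz(v)$ over the points where $|z(v)|$ is tiny. If $v$ is such a point and $v'\in V_0$ lies on the same line parallel to $e_i$, then $|z(v')|<2t^3$. This number is not large, so it is tiny. The sum therefore runs over whole lines and vanishes by (5).

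Each unit thus contributes to at most $|V_0|+3$ of the functionals $\Lambda_j$. Since every $\Lambda_j(g)$ is positive, $n\ge c\log\log(1/\epsilon)$. ∎

## 5 Conclusions

For polygonal classes, one hidden ReLU layer with a softmax output converges faster than exponentially in its width $n$. The error is always $O(e^{-cn^2})$. When no four lines are concurrent, it is $O(\exp(-e^{cn}))$, and some examples have error at least $\exp(-e^{Cn})$.

Some questions remain open. When four or more lines may meet, we have only shown that the worst-case width lies between the orders $\log\log(1/\epsilon)$ and $\sqrt{\log(1/\epsilon)}$. The proofs give no explicit dependence of the constants on the partition, and they place no bound on the weights.
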